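\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Existence of optimal clamped plates under boundary observation: the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $\int_{\partial\Omega}|\Delta y_\Omega|^p\,d\sigma$ over clamped plates with arbitrarily many holes, without uniform geometric hypotheses. For $p\geq2$, the cost controls the $\mathcal{C}^{1,1-1/p}$ norm of the deflection, independently of the geometry, and is lower semicontinuous. Consequently, minimizing sequences do not homogenize, and the relaxed problem is solved by an open set with its own clamped deflection. For $p<2$, every plate is a limit of plates whose cost tends to zero.

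\vspace{2mm}
\textbf{MSC 2020:} 49Q10; 49J45; 35J40; 74K20
\end{abstract}

\section{Introduction}

The dependence of a clamped plate on its shape has been studied since the memoir of Hadamard \cite{Had}. The existence theory for optimal shapes is more recent, see the monographs \cite{BB}, \cite{HP}. Its main obstacle is that a minimizing sequence may develop more and more holes, so that the limit state solves a different equation, \cite{CM}, \cite{BDM}. The usual remedy is to restrict the admissible sets by a uniform cone property \cite{Che}, a bound on the number of holes \cite{Sve}, or a capacity density condition \cite{BZ}. The last method was extended to polyharmonic operators in \cite{GLM}.

Boundary observation is more difficult, since one also has to pass to the limit in traces of derivatives on the unknown boundaries. For the Laplacian, Dalphin \cite{Dal} proves existence under a uniform ball condition. Buttazzo and Maiale \cite{BM} need no such condition, but their boundary term is of Robin type and contains no derivatives of the state.

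Murea and Tiba \cite{MT} formulated the topology optimization of a clamped plate with the cost $\int_{\partial\Omega}j(x,\Delta y_\Omega)\,d\sigma$, which observes the bending moment along the edge. Their Hamiltonian method creates and closes holes, so none of the above restrictions is natural. They point out that compactness is missing and work with minimizing sequences only.

In this work we show that the observation itself supplies the compactness, provided that it grows at least quadratically. For $j=|s|^p$, $0<p<\infty$, we obtain the following alternative.
\begin{itemize}
\item If $p\ge2$, the cost bounds the deflection in $\mathcal{C}^{1,1-1/p}(\R^2)$, uniformly over all shapes and topologies (Thm.~\ref{t:est}). Along sequences of bounded cost, the state is continuous and the cost is lower semicontinuous for the Hausdorff complementary convergence (Thms.~\ref{t:cont}, \ref{t:lsc}). The lower semicontinuous envelope of the cost, which agrees with the cost on smooth plates, has an optimal open set (Thm.~\ref{t:ex}).
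\item If $p<2$, the cost of any plate can be made arbitrarily small by an arbitrarily small change of its shape, perimeter and deflection (Thm.~\ref{t:sub}). No uniform H\"older estimate holds for the gradient.
\end{itemize}
We also show that, when the number of holes is free, the value of the penalized problem in \cite{MT} need not converge to the value of the original problem.

Let us indicate the closest regularity results and the origin of the tools. In an arbitrary planar domain, the gradient of the deflection is bounded but need not be continuous, Mayboroda and Maz'ya \cite{MM}. If the clamped set meets every small circle around a point, a monotonicity formula with homogeneity $3/2$ is due to Labourie, Lemenant and Nahon \cite{LLN}. Small holes violate this hypothesis. We use the dilation multiplier behind the Weiss-type formulas of \cite{DKV}, \cite{LN}, which concern homogeneity $2$, and we apply it with homogeneity $2-1/p$. It is combined with a dual form of Miranda's maximum principle \cite{Mir}. The latter shows that $\int_{\partial\Omega}|\Delta y_\Omega|\,d\sigma$ is uniformly bounded and \emph{upper} semicontinuous, which is what allows us to reach all $p>2$. The idea of changing a boundary integral by a small repeated pattern goes back to Wolff \cite{Wol}, for harmonic functions in $\R^3$. Our pattern is different and relies on point supports.

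The paper is organized as follows. Section 2 states the problem and the known results that we use. Section 3 contains the uniform estimates, and Section 4 the existence theory. The subquadratic case is treated in Section 5. The last section gives three examples.

\section{Preliminaries and problem formulation}

Let $D\subset\R^2$ be bounded and open, and let $f\in L^2(D)$. For any open $\Omega\subset D$, the deflection $y_\Omega\in H^2_0(\Omega)$ is defined by
\begin{equation}\label{state}
\int_\Omega\Delta y_\Omega\,\Delta v\,dx=\int_\Omega fv\,dx,\quad\forall v\in H^2_0(\Omega).
\end{equation}
Functions are extended by zero, and $\|y_\Omega\|_{H^2}\le C_D\|f\|_{L^2}$. We write $\nabla^2$ for the Hessian and $\nn$ for the outer normal.

A \emph{smooth set} is a bounded open set of class $\mathcal{C}^\infty$, with any finite number of components and holes. We denote by $\mathcal{O}$ the family of smooth sets with closure in $D$. For $\Omega\in\mathcal{O}$ we have $y_\Omega\in H^4(\Omega)\subset\mathcal{C}^2(\overline\Omega)$, \cite{ADN}. The bending moment $M_\Omega$ is the trace of $\Delta y_\Omega$ from inside $\Omega$.

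For a general open set $\Omega$, let $W_\Omega\subset\R^2$ be the open set of points near which $\Omega$ coincides with a smooth set, possibly empty. By local regularity, $M_\Omega$ is defined and continuous on $\partial\Omega\cap W_\Omega$. We put
\begin{equation}\label{cost}
J(\Omega)=\int_{\partial\Omega\cap W_\Omega}j(x,M_\Omega)\,d\sigma ,
\end{equation}
where $j\geq0$ is continuous on $\R^2\times\R$. For $\Omega\in\mathcal O$, this is the integral over the whole boundary. We write $J_p$ if $j=|s|^p$. The optimization problem is
\begin{equation}\label{prob}
\inf_{\Omega\in\mathcal{A}}\ \{J(\Omega)+\Phi(y_\Omega)\},
\end{equation}
where $\mathcal{A}\subset\mathcal{O}$ is any nonempty family and $\Phi:H^2_0(D)\to[0,\infty)$ is continuous. The main example, as in \cite{MT}, is $\mathcal{A}_E=\{\Omega\in\mathcal{O};\ E\subset\Omega\}$, with $E$ open and $\overline E\subset D$.

We shall use two hypotheses. The first is quadratic growth: for some $c_0,s_0>0$,
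\begin{equation}\label{H1}
j(x,s)\ge c_0s^2\quad\hbox{if }x\in\overline D,\ |s|\ge s_0 .
\end{equation}
The second is that, for a continuous $\phi\geq0$,
\begin{equation}\label{H2}
j(x,s)=|s|\,\phi(x,|s|),\qquad \phi(x,\cdot)\hbox{ is convex},\qquad\phi(x,0)=0.
\end{equation}
Both hold for $|s|^p$, $p\ge2$, and for the stress penalty $(|s|-m(x))_+^2$, with $m>0$ continuous.

Let $d_\Omega=\operatorname{dist}(\cdot,\R^2\setminus\Omega)$. We write $\Omega_n\to\Omega$ if $d_{\Omega_n}\to d_\Omega$ locally uniformly. This is the Hausdorff complementary convergence, \cite{HP}. Any sequence with $d_{\Omega_n}(0)$ bounded has a convergent subsequence. If $\Omega_n\to\Omega$, every compact subset of $\Omega$ lies eventually in $\Omega_n$, and every point outside $\Omega$ is a limit of points outside $\Omega_n$. The inclusions $E\subset\Omega_n\subset D$ pass to the limit.

We need two known results. The first is a special case of Hedberg's theorem.

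\begin{theorem}[\cite{AH}, Thm.~9.1.3]\label{t:hed}
Let $\Omega$ be any open set. If $v\in H^2(\R^2)\cap\mathcal{C}^1(\R^2)$ and $v$, $\nabla v$ vanish outside $\Omega$, then $v\in H^2_0(\Omega)$.
\end{theorem}

The second collects local estimates. ``Clamped'' means that the traces of $v$ and $\nabla v$ vanish.

\begin{proposition}[\cite{ADN}, \cite{Kon}, \cite{BR}, \cite{CD}]\label{p:reg}
a) Let $G$ be the part of $B_2$ above a smooth graph through the center, or a quarter of $B_2$. If $v\in H^2(G)$ is clamped on $\partial G\cap B_2$, then
$$
\|v\|_{H^4(G\cap B_1)}\le C\big(\|\nabla^2v\|_{L^2(G)}+\|\Delta^2v\|_{L^2(G)}\big).
$$
The constant is uniform for graphs of small slope with uniformly bounded derivatives.

b) If $v\in H^2(B_2)$ is clamped on a radius and biharmonic elsewhere, then $|\nabla^kv(x)|\le C|x|^{3/2-k}\|\nabla^2v\|_{L^2(B_2)}$ in $B_1$, for $k=0,1,2$.
\end{proposition}

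We also recall the Rellich identity. If $G$ is smooth, $w\in H^4(G)\cap H^2_0(G)$ and $V$ is a smooth vector field, then
\begin{multline}\label{rel}
\frac12\int_{\partial G}(\Delta w)^2\,V\cdot\nn\,d\sigma=\int_G\Big[\Delta w\,(2\nabla V:\nabla^2w+\Delta V\cdot\nabla w)\\
-\frac12(\Delta w)^2\operatorname{div}V-\Delta^2w\;V\cdot\nabla w\Big]dx .
\end{multline}
To obtain it, integrate $\Delta^2w\;V\cdot\nabla w$ by parts and use $\nabla w=0$, $\nabla^2w=\Delta w\,\nn\otimes\nn$ on $\partial G$.

\section{Estimates independent of the geometry}

For a smooth set $G$, we define
$$
\mathcal{U}(G)=\{u\in\mathcal{C}^\infty(\overline G);\ \Delta^2u=0\hbox{ in }G,\quad u=0,\ |\partial_\nn u|\le1\hbox{ on }\partial G\}.
$$

\begin{lemma}\label{l:mir}
Let $u\in\mathcal{U}(G)$. Then $\int_G|\nabla u|^2dx\le|G|/2$. If the disk $B_R(a)$ does not meet $G$, then
\begin{equation}\label{bar}
|u(x)|\le\frac{|x-a|^2-R^2}{2R}\quad\hbox{in }G.
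\end{equation}
\end{lemma}

\begin{proof}
Miranda's function $P=|\nabla u|^2-u\Delta u$ satisfies $\Delta P=2|\nabla^2u|^2-(\Delta u)^2\ge0$. Hence $P\le1$ in $G$, and integration gives the first claim.

For the second, we argue as in Ahlfors' lemma \cite{Ahl}. Let $v$ be the right-hand side of (\ref{bar}), with $R$ replaced by some $R'<R$. Then $v>0$ on $\overline G$ and $\Delta\log v=-v^{-2}$. Where $u\ne0$, we have $\Delta\log|u|=-Pu^{-2}\ge-u^{-2}$. If the maximum of $|u|/v$ exceeded $1$, it would be attained in $G$, at a point where
$$
0\ge\Delta\log(|u|/v)\ge v^{-2}-u^{-2}>0 .
$$
Thus $|u|\le v$, and we let $R'\to R$.
\end{proof}

For $\varphi\in\mathcal{C}_c^\infty(\R^2)$, we write
$$
\Delta^2(\varphi y)=\varphi\Delta^2y+4\operatorname{div}(\Delta y\,\nabla\varphi)+\mathcal B_\varphi y,
$$
where $\mathcal B_\varphi$ is a second order operator with smooth coefficients supported in $\supp\nabla\varphi$. We set
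$$
\Lambda_\varphi(y,u)=\int_{\R^2}\big[(\varphi f+\mathcal B_\varphi y)\,u-4\Delta y\,\nabla\varphi\cdot\nabla u\big]dx .
$$
This expression passes to the limit when $y$ converges strongly in $H^2$ and $u$ converges weakly in $H^1$.

\begin{proposition}\label{p:L1}
Let $\Omega$ be smooth and $y=y_\Omega$. Let $U$ be a bounded open set and $S\subset U$ be compact. There is a smooth set $G\subset\Omega\cap U$ that coincides with $\Omega$ near $S$. For every smooth $\varphi\ge0$ supported in $S$,
\begin{equation}\label{dual}
\int_{\partial\Omega}\varphi|M_\Omega|\,d\sigma=\sup_{u\in\mathcal{U}(G)}\Lambda_\varphi(y,u).
\end{equation}
In particular, for any disk $B_r$ and with constants independent of $\Omega$,
\begin{equation}\label{locL1}
\int_{\partial\Omega\cap B_r}|M_\Omega|\,d\sigma\le Cr^2\|f\|_{L^2(B_{2r})}+C(r)\|y\|_{H^2(B_{2r})},
\end{equation}
and
\begin{equation}\label{L1}
\int_{\partial\Omega}|M_\Omega|\,d\sigma\le C_D\|f\|_{L^2(D)},\quad\forall\,\Omega\in\mathcal{O}.
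\end{equation}
\end{proposition}

\begin{proof}
Write $\Omega=\{g<0\}$, where $g$ is smooth and $0$ is a regular value. Take a smooth $\chi\ge0$, equal to $0$ near $S$ and to $1$ outside $U$. By Sard's theorem, $-g/\chi$ has a regular value $\lambda>\max(0,\sup(-g))$ on $\{\chi>0\}$. Since $\nabla\chi=0$ where $\chi=0$, the set $G=\{g+\lambda\chi<0\}$ is smooth, and it has the required properties.

We have $\varphi y\in H^4(G)\cap H^2_0(G)$. For $u\in\mathcal{U}(G)$, Green's formula gives
$$
\Lambda_\varphi(y,u)=\int_Gu\,\Delta^2(\varphi y)\,dx=-\int_{\partial G}\varphi M_\Omega\,\partial_\nn u\,d\sigma .
$$
Here $\partial_\nn u$ can be any smooth function bounded by $1$, which proves (\ref{dual}).

If $U=B_{2r}$, Lemma \ref{l:mir} and the Poincar\'e inequality give $\|\nabla u\|_{L^2}\le Cr$ and $\|u\|_{L^2}\le Cr^2$. Taking $0\le\varphi\le1$, with $\varphi=1$ on $B_r$, we get (\ref{locL1}). A covering of $\overline D$ by unit disks gives (\ref{L1}).
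\end{proof}

The next lemma reduces the continuity of the state to the uniform convergence of its gradient.

\begin{lemma}\label{l:stab}
Let $\Omega_n$ be smooth sets with $\Omega_n\to\Omega$. Let $y_n\in H^2_0(\Omega_n)$ satisfy $\Delta^2y_n=f_n$ in $\Omega_n$, where $f_n\to f$ in $L^2(\R^2)$. Assume that $y_n\to y$ weakly in $H^2_{loc}(\R^2)$ and in $\mathcal{C}^1_{loc}(\R^2)$. Then $\Delta^2y=f$ in $\Omega$, $\varphi y\in H^2_0(\Omega)$ for every $\varphi\in\mathcal{C}^\infty_c(\R^2)$, and $y_n\to y$ strongly in $H^2_{loc}(\R^2)$.
\end{lemma}

\begin{proof}
The equation passes to the limit on compact subsets of $\Omega$. By uniform convergence, $y$ and $\nabla y$ vanish outside $\Omega$. Thm.~\ref{t:hed} gives $\varphi y\in H^2_0(\Omega\cap B_R)$ for large $R$. Therefore
$$
\int\Delta y_n\,\Delta(\varphi y_n)=\int f_n\varphi y_n\longrightarrow\int f\varphi y=\int\Delta y\,\Delta(\varphi y).
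$$
The terms containing derivatives of $\varphi$ converge, so $\int\varphi(\Delta y_n)^2\to\int\varphi(\Delta y)^2$. Thus $\Delta y_n\to\Delta y$ in $L^2_{loc}$, and $\Delta(\varphi y_n)\to\Delta(\varphi y)$ in $L^2$ for every $\varphi$.
\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{t:est}
Let $2\le p<\infty$ and $\beta=1-1/p$. For every smooth set $\Omega\subset\R^2$ and every $y\in H^4(\Omega)\cap H^2_0(\Omega)$,
\begin{equation}\label{est}
[\nabla y]_{\mathcal{C}^{0,\beta}(\R^2)}\le C_p\Big(\|\Delta y\|_{L^p(\partial\Omega)}+(\operatorname{diam}\Omega)^{1+1/p}\|\Delta^2y\|_{L^2(\Omega)}\Big),
\end{equation}
where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
By Morrey's lemma, $[\nabla y]_{\mathcal{C}^{0,\beta}}\le CN(y)$, where
$$
N(y)=\sup_{x\in\R^2,\ r>0}r^{-\beta}\|\nabla^2y\|_{L^2(B_r(x))} .
$$
We prove (\ref{est}) with $N(y)$ on the left. This number is finite because $\nabla^2y$ is bounded, and the supremum may be restricted to $r\le\operatorname{diam}\Omega$. Both $N(y)$ and the right-hand side of (\ref{est}) are invariant under $y\mapsto r^{-1-\beta}y(x+r\,\cdot)$.

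Suppose that the estimate is false. After normalization and rescaling, we find $y_n$ and sets $\Omega_n$ of diameter at least $1$ such that
\begin{equation}\label{contr}
N(y_n)=1,\quad\|\nabla^2y_n\|_{L^2(B_1)}\ge\tfrac12,\quad\|M_n\|_{L^p(\partial\Omega_n)}+\|f_n\|_{L^2}\to0 .
\end{equation}
Here $M_n$ is the trace of $\Delta y_n$, and $f_n=\Delta^2y_n$ in $\Omega_n$, $f_n=0$ outside. We pass to subsequences when needed.

\medskip
\textbf{Step 1. The limit.} Assume first that $d_{\Omega_n}(0)\to\infty$. After subtraction of affine functions, $y_n$ is bounded in $H^4$ on each disk, for large $n$. It converges in $H^2_{loc}$ to an entire biharmonic function $y$ with $N(y)\le1$. Interior estimates give $|\nabla^2y|\le CR^{\beta-1}$ for every $R$. Hence $\nabla^2y=0$, contrary to (\ref{contr}).

We may therefore assume that $\Omega_n\to\Omega$, with $K=\R^2\setminus\Omega$ nonempty. Since $y_n$ and $\nabla y_n$ vanish along a bounded sequence of points, $y_n$ is locally bounded in $\mathcal{C}^{1,\beta}$ and in $H^2$. By Lemma \ref{l:stab}, $y_n\to y$ strongly in $H^2_{loc}$. The limit is biharmonic in $\Omega$ and vanishes on $K$. By (\ref{contr}), $y\not\equiv0$.

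By (\ref{locL1}), $M_n$ is bounded in $L^1(\partial\Omega_n\cap B_R)$. Interpolation between $L^1$ and $L^p$ gives
\begin{equation}\label{small}
\int_{\partial\Omega_n\cap B_R}M_n^2\,d\sigma\to0,\quad\forall R>0.
\end{equation}

\medskip
\textbf{Step 2. The limit is homogeneous about every point of $K$.} Fix $z\in K$ and points $z_n\notin\Omega_n$ with $z_n\to z$. On the cylinder $\R\times S^1$, define
$$
u_n(t,\theta)=e^{-(1+\beta)t}\,y_n(z_n+e^{t+i\theta}),
$$
and define $u$ in the same way from $y$ and $z$. Let $\omega_n$ be the subset corresponding to $\Omega_n$. We have $N(y_n)=1$, $|\nabla y_n(x)|\le C|x-z_n|^\beta$ and $|y_n(x)|\le C|x-z_n|^{1+\beta}$. Hence
\begin{equation}\label{band}
\|u_n\|_{H^2((t,t+1)\times S^1)}\le C,\quad\forall\,t,\ \forall\,n.
\end{equation}

Within this step, $\nabla$ and $\Delta$ now denote the operators of the flat cylinder. In $\omega_n$ we have $Lu_n=F_n$, where $F_n=e^{(3-\beta)t}f_n(z_n+e^{t+i\theta})$ and, with $\gamma=1-\beta^2>0$,
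\begin{align*}
L&=\big((\partial_t+\beta+1)^2+\partial_\theta^2\big)\big((\partial_t+\beta-1)^2+\partial_\theta^2\big)\\
&=\Delta^2+2(1+\beta^2)\Delta-4\gamma\,\partial_t^2+\gamma^2+4\beta(\Delta-\gamma)\partial_t .
\end{align*}
Let $\zeta(t)=\zeta_0(\varepsilon t)$, where $0<\varepsilon<1$ and $\zeta_0\in\mathcal{C}_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. Put $w=\zeta u_n$, multiply $Lw$ by $w_t$ and integrate over $\omega_n$. The term $\Delta^2$ is treated as in (\ref{rel}), with $V=\partial_t$. The next three terms contribute zero, since $w$ is clamped and has compact support. We obtain
\begin{equation}\label{mor}
4\beta\int_{\omega_n}\big(|\nabla w_t|^2+\gamma w_t^2\big)=-\int_{\omega_n}w_t\,Lw-\frac12\int_{\partial\omega_n}(\Delta w)^2\,\nn_t\,d\sigma ,
\end{equation}
where $\nn_t$ is the axial component of the normal.

On $\partial\omega_n$ we have $\Delta w=\zeta e^{(1-\beta)t}M_n$. For fixed $\varepsilon$, the boundary integral tends to zero by (\ref{small}). Next, $Lw=\zeta F_n+[L,\zeta]u_n$, and $\zeta F_n\to0$ in $L^2$. The commutator has order three. Its coefficients and their derivatives are $O(\varepsilon)$ and are supported in $|t|\le2/\varepsilon$. We integrate its third order terms by parts once. There is no boundary term, since $w_t=0$ on $\partial\omega_n$. By (\ref{band}),
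$$
\Big|\int_{\omega_n}w_t\,[L,\zeta]u_n\Big|\le C\varepsilon\,\|u_n\|_{H^2(|t|<2/\varepsilon)}\|w_t\|_{H^1}\le C\varepsilon^{1/2}\|w_t\|_{H^1}.
$$
Thus (\ref{mor}) yields $\limsup_n\|(\zeta u_n)_t\|_{H^1}^2\le C\varepsilon$, and so $\int_{|t|<1/\varepsilon}u_t^2\le C\varepsilon$. Letting $\varepsilon\to0$, we get $u_t=0$. In the original variables,
\begin{equation}\label{euler}
(x-z)\cdot\nabla y(x)=(1+\beta)\,y(x),\quad\forall x\in\R^2,\ \forall z\in K.
\end{equation}

\medskip
\textbf{Step 3. Conclusion.} If $K$ is a single point, then $u=u(\theta)$ solves $Lu=0$ on the whole circle. The factor $((1+\beta)^2-k^2)((1-\beta)^2-k^2)$ is nonzero for every integer $k$. All the Fourier coefficients of $u$ vanish, so $y\equiv0$.

If $K$ contains points $z\ne z'$, then (\ref{euler}) gives $(z-z')\cdot\nabla y=0$. Hence $y=c_\pm|s|^{1+\beta}$ for $\pm s>0$, where $s$ is the signed distance to the line through $z$ and $z'$. If $c_\pm\ne0$, the corresponding half-plane lies in $\Omega$. This is impossible, because $|s|^{1+\beta}$ is not biharmonic. Again $y\equiv0$, which contradicts Step 1.
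\end{proof}

\section{Lower semicontinuity and existence}

In this section, $y_n=y_{\Omega_n}$, $M_n=M_{\Omega_n}$, $y=y_\Omega$ and $M=M_\Omega$. The first result is analogous to \v{S}ver\'ak's theorem \cite{Sve}. The bound on the number of holes is replaced by a bound on the cost.

\begin{theorem}\label{t:cont}
Assume (\ref{H1}). Let $\Omega_n\in\mathcal{O}$, $\Omega_n\to\Omega$ and $\sup_nJ(\Omega_n)<\infty$. Then $y_\Omega\in\mathcal{C}^{1,1/2}(\R^2)$, and $y_{\Omega_n}\to y_\Omega$ strongly in $H^2_0(D)$ and in $\mathcal{C}^1(\R^2)$.
\end{theorem}

\begin{proof}
We have $s^2\le s_0|s|+j(x,s)/c_0$. By (\ref{L1}), $J_2(\Omega_n)$ is bounded. Thm.~\ref{t:est} shows that $y_n$ is bounded in $\mathcal{C}^{1,1/2}(\R^2)$. Thus every subsequence has a further subsequence to which Lemma \ref{l:stab} applies, and that lemma identifies the limit as $y_\Omega$.
\end{proof}

To pass to the limit in the cost, we need a weak form of Green's formula.

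\begin{lemma}\label{l:green}
Let $G$ be smooth, and let $u$ be biharmonic in $G$ with $|u|\le d_G+Cd_G^2$. Then
$$
\Big|\int_Gu\,\Delta^2\psi\,dx\Big|\le\int_{\partial G}|\Delta\psi|\,d\sigma,\quad\forall\psi\in H^4(G)\cap H^2_0(G).
$$
\end{lemma}

\begin{proof}
Interior estimates show that $\nabla u$ is bounded. Choose a smooth compactly supported field $X$, equal to $-\nabla d_G$ in $G$ near $\partial G$. For small $t>0$, the map $I+tX$ is a diffeomorphism of $G_t=\{d_G>t\}$ onto $G$. The functions $\psi^t=\psi\circ(I+tX)$ are clamped on $\partial G_t$ and bounded in $H^4(G_t)$. They satisfy $\Delta\psi^t(x-t\nn)=\Delta\psi(x)$ for $x\in\partial G$. Therefore
\begin{align*}
\int_{G_t}u\,\Delta^2\psi^t\,dx&=\int_{\partial G_t}\big(u\,\partial_\nn\Delta\psi^t-\Delta\psi^t\,\partial_\nn u\big)d\sigma\\
&=\int_{\partial G}\Delta\psi(x)\,\frac{d}{dt}u(x-t\nn)\,d\sigma+O(t).
\end{align*}
The left-hand side tends to $\int_Gu\,\Delta^2\psi\,dx$ as $t\to0$. The mean of the right-hand side over $0<t<t_0$ equals
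$$
\frac1{t_0}\int_{\partial G}\Delta\psi(x)\,u(x-t_0\nn)\,d\sigma+O(t_0).
$$
We use $|u(x-t_0\nn)|\le t_0+Ct_0^2$ and let $t_0\to0$.
\end{proof}

The square of the moment and its absolute value are semicontinuous in opposite directions.

\begin{proposition}\label{p:two}
Let $\Omega_n\in\mathcal{O}$, $\Omega_n\to\Omega$ and $y_n\to y$ strongly in $H^2_0(D)$. For every $\varphi\in\mathcal{C}_c(W_\Omega)$, $\varphi\ge0$,
\begin{align}
\liminf_n\int_{\partial\Omega_n}\varphi M_n^2\,d\sigma&\ge\int_{\partial\Omega}\varphi M^2\,d\sigma,\label{low}\\
\limsup_n\int_{\partial\Omega_n}\varphi|M_n|\,d\sigma&\le\int_{\partial\Omega}\varphi|M|\,d\sigma.\label{up}
\end{align}
\end{proposition}

\begin{proof}
We may take $\varphi$ smooth, by approximation from below in (\ref{low}) and from above in (\ref{up}). By a partition of unity and the first part of Prop.~\ref{p:L1}, we may also assume that $\Omega$ coincides near $\supp\varphi$ with a smooth set $G\subset\Omega$.

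Let $V$ be smooth with $|V|\le\varphi$. The identity (\ref{rel}) holds for $y_n$ and, after a cutoff, for $y$. Its right-hand side converges, so
$$
\int_{\partial\Omega}M^2\,V\cdot\nn\,d\sigma=\lim_n\int_{\partial\Omega_n}M_n^2\,V\cdot\nn\,d\sigma\le\liminf_n\int_{\partial\Omega_n}\varphi M_n^2\,d\sigma .
$$
Choosing $V=\varphi\nn$ on $\partial G$, we obtain (\ref{low}).

For (\ref{up}), we first show that
\begin{equation}\label{out}
\int_{\partial\Omega_n\cap S}|M_n|\,d\sigma\to0\quad\hbox{for every compact }S\subset\R^2\setminus\overline\Omega .
\end{equation}
Cover $S$ by $O(r^{-2})$ disks of small radius $r$, whose doubles have bounded overlap and do not meet $\Omega$. On these doubles, $y_n\to0$ in $H^2$. By (\ref{locL1}) and the Cauchy--Schwarz inequality, the upper limit in (\ref{out}) is at most $Cr\|f\|_{L^2}$. We let $r\to0$. This also proves (\ref{up}) when $G$ is empty.

Let $\ell$ be the left-hand side of (\ref{up}). For small $\tau>0$, let $U_\tau$ be the $\tau$-neighborhood of $G$. Choose $\chi\in\mathcal{C}_c^\infty(U_\tau)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline G$. The support of $(1-\chi)\varphi$ does not meet $\overline\Omega$. By (\ref{out}), replacing $\varphi$ by $\chi\varphi$ does not change $\ell$.

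We apply Prop.~\ref{p:L1} to $\Omega_n$, with $U=U_\tau$ and $S=\supp\chi$. Along a subsequence, it gives smooth sets $G_n\subset U_\tau$ and functions $u_n\in\mathcal{U}(G_n)$ with $\Lambda_{\chi\varphi}(y_n,u_n)\to\ell$. By Lemma \ref{l:mir}, we may assume that $u_n\to u^\tau$ weakly in $H^1(\R^2)$, with a bound independent of $\tau$. Then
$$
\ell=\Lambda_{\chi\varphi}(y,u^\tau)=\Lambda_\varphi(y,u^\tau)-\int_{U_\tau\setminus G}(1-\chi)\varphi fu^\tau\,dx .
$$
Compact subsets of $G$ lie eventually in $G_n$, so $u^\tau$ is biharmonic in $G$. Let $u$ be a weak limit of $u^\tau$ as $\tau\to0$. It is biharmonic in $G$ and belongs to $H^1_0(G)$, and
$$
\ell=\Lambda_\varphi(y,u)=\int_Gu\,\Delta^2(\varphi y)\,dx .
$$

At each boundary point, $G$ has an exterior tangent disk $B_R(a)$, with $R$ fixed. The disk $B_{R-\tau}(a)$ does not meet $G_n$. Passing twice to the limit in (\ref{bar}), we find $|u|\le d_G+d_G^2/(2R)$. Lemma \ref{l:green}, with $\psi=\varphi y$, gives (\ref{up}).
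\end{proof}

\begin{theorem}\label{t:lsc}
Assume (\ref{H1}) and (\ref{H2}). If $\Omega_n\in\mathcal{O}$ and $\Omega_n\to\Omega$, then
$$
J(\Omega)\le\liminf_nJ(\Omega_n).
$$
\end{theorem}

\begin{proof}
We may assume that $J(\Omega_n)$ has a finite limit. By Thm.~\ref{t:cont}, Prop.~\ref{p:two} applies. Fix $\chi\in\mathcal{C}_c(W_\Omega)$ with $0\le\chi\le1$. Let $m\ge0$ be a continuous function on $\R^2$, equal to $|M|$ on $\partial\Omega\cap\supp\chi$. For $\tau>0$, put
$$
c(x)=\frac{\phi(x,m+\tau)-\phi(x,m)}{\tau},\qquad b(x)=(m+\tau)\,c(x)-\phi(x,m),
$$
where $m=m(x)$. The function $\phi(x,\cdot)$ is convex and nondecreasing. Hence $c\ge0$ and
$$
c(x)s-b(x)=\phi(x,m)+c(x)(s-m-\tau)\le\phi(x,s),\quad\forall s\ge0.
$$
Indeed, this follows from monotonicity on $[m,m+\tau]$ and from convexity elsewhere. Taking $s=0$ gives $b\ge0$. Since $j(x,s)\ge\chi\,(cs^2-b|s|)$, relations (\ref{low}) and (\ref{up}) yield
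\begin{align*}
\lim_nJ(\Omega_n)&\ge\int_{\partial\Omega}\chi\,(cM^2-b|M|)\,d\sigma\\
&=\int_{\partial\Omega}\chi\,|M|\,\big[2\phi(x,|M|)-\phi(x,|M|+\tau)\big]d\sigma .
\end{align*}
We let $\tau\to0$ and then let $\chi$ increase to $1$ on $W_\Omega$.
\end{proof}

As in the definition of the Lebesgue area, we extend the cost from $\mathcal A$ to all open sets $\Omega\subset D$ by
$$
\overline J(\Omega)=\inf\Big\{\liminf_nJ(\Omega_n);\ \Omega_n\in\mathcal{A},\ \Omega_n\to\Omega\Big\},\qquad\inf\emptyset=+\infty .
$$

\begin{theorem}\label{t:ex}
Assume (\ref{H1}). Every minimizing sequence of (\ref{prob}) has a subsequence that converges to an open set $\Omega^*\subset D$. The corresponding deflections converge to $y_{\Omega^*}$ in $H^2_0(D)$ and in $\mathcal{C}^1(\R^2)$, and
\begin{equation}\label{min}
\overline J(\Omega^*)+\Phi(y_{\Omega^*})=\min_{\Omega\subset D\ \mathrm{open}}\{\overline J(\Omega)+\Phi(y_\Omega)\}=\inf_{\Omega\in\mathcal{A}}\{J(\Omega)+\Phi(y_\Omega)\}.
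\end{equation}
If (\ref{H2}) also holds, then $J\le\overline J$ on all open sets and $J=\overline J$ on $\mathcal{A}$. In this case, $\Omega^*$ solves (\ref{prob}) whenever it belongs to $\mathcal{A}$. For $J=J_p$, $p\ge2$, we have $y_{\Omega^*}\in\mathcal{C}^{1,1-1/p}(\R^2)$.
\end{theorem}

\begin{proof}
Let $I$ be the infimum in (\ref{prob}). If $\Omega_n\in\mathcal{A}$, $\Omega_n\to\Omega$ and $J(\Omega_n)$ has a finite limit, Thm.~\ref{t:cont} gives $\Phi(y_n)\to\Phi(y_\Omega)$. Hence $\overline J(\Omega)+\Phi(y_\Omega)\ge I$ for every open $\Omega\subset D$.

A minimizing sequence has bounded cost and a convergent subsequence. Thm.~\ref{t:cont}, applied to this subsequence, gives the convergence of the deflections and $\overline J(\Omega^*)+\Phi(y_{\Omega^*})\le I$. This proves (\ref{min}).

The inequality $J\le\overline J$ is Thm.~\ref{t:lsc}, and constant sequences give the reverse inequality on $\mathcal{A}$. The last statement follows from (\ref{est}).
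\end{proof}

\begin{remark}
The state equation is not relaxed in (\ref{min}): $y_{\Omega^*}$ solves the original problem (\ref{state}), with no additional measure. We do not claim that $\partial\Omega^*$ is smooth. At singular boundary points, the cost has to be understood through $\overline J$.
\end{remark}

\section{The subquadratic case}

We surround a given plate by a thin periodic layer of holes. The pattern is obtained from a symmetric slit. The moments on its two faces are equal, so the slit can be replaced by point supports, which cost almost nothing. Only a small hole at the tip still carries a large moment.

Let $\T=\R/\mathbb{Z}$, and let $(s,t)$ be the coordinates on $\T\times\R$. Consider a closed set $K$ with $\{t\le-A\}\subset K\subset\{t\le-1\}$. Let $X_K\subset H^2_{loc}$ be the completion of $\mathcal{C}_c^\infty((\T\times\R)\setminus K)$ in the norm $\|v\|=\|\nabla^2v\|_{L^2}=\|\Delta v\|_{L^2}$. We define $Z_K\in X_K$ by
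\begin{equation}\label{cell}
\int_{\T\times\R}\Delta Z_K\,\Delta v=\int_\T\partial_tv(s,0)\,ds,\quad\forall v\in X_K .
\end{equation}
Then $Z_K+t_+^2/2$ is biharmonic outside $K$. If $\partial K$ is smooth, elliptic regularity and a Fourier expansion for $t>0$ give
\begin{equation}\label{decay}
|Z_K|\le C_K(1+|t|),\qquad|\nabla Z_K|\le C_K,\qquad|\nabla^2Z_K|\le C_Ke^{-|t|}.
\end{equation}

\begin{lemma}\label{l:cell}
There is an absolute constant $C_0$ with the following property. For every $\varepsilon>0$, there are $A$ and a set $K$ as above such that
$$
\int_{\partial K}(\Delta Z_K)^2\,d\sigma\le C_0,\qquad\int_{\partial K}|\Delta Z_K|\,d\sigma\le\varepsilon .
$$
The set $K$ is the disjoint union of $\{t\le-A\}$ and finitely many smooth compact convex holes, of total perimeter at most $\varepsilon$.
\end{lemma}

\begin{proof}
Let $A\ge100$ be an integer and $\rho=1/A$. The constants $C$ are absolute, while the constants $C'$ may depend on $A$.

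\medskip
\textbf{Step 1. A slit.} Let $K_0=\{t\le-A\}\cup(\{0\}\times[-A,-2])$, $q=(0,-2)$ and $Z_0=Z_{K_0}$. The gradient of any $v\in X_{K_0}$ vanishes on $\{0\}\times[-3,-2]$. The Poincar\'e and trace inequalities on $\T\times(-3,0)$ give $\|Z_0\|\le C$. By Prop.~\ref{p:reg} b),
\begin{equation}\label{tip}
|\nabla^kZ_0(x)|\le C|x-q|^{3/2-k}\quad\hbox{in }B_{1/8}(q),\quad k=0,1,2.
\end{equation}
There is an integer $i\in[1-A,-3]$ such that the integral of $|\nabla^2Z_0|^2$ over $\{i<t<i+1\}$ is at most $C\rho$. Test (\ref{cell}) with $\chi(t)Z_0$, where $\chi$ is a cutoff equal to $1$ for $t\le i$ and to $0$ for $t\ge i+1$. Since the slit crosses this band, the Poincar\'e inequality gives
\begin{equation}\label{bot}
\int_{\{t<1-A\}}|\nabla^2Z_0|^2\le C\rho .
\end{equation}

\medskip
\textbf{Step 2. A hole at the tip.} Fix a smooth compact convex neighborhood $S\subset B_1$ of the origin, symmetric in $s$, whose boundary is straight near its lower intersection with $\{s=0\}$. Put $S_\rho=q+\rho S$, $K_1=K_0\cup S_\rho$ and $Z_1=Z_{K_1}$.

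The function $Z_1$ is the orthogonal projection of $Z_0$ on $X_{K_1}$. Cutting off $Z_0$ in $B_{2\rho}(q)$ and using (\ref{tip}), we get $\|Z_1-Z_0\|^2\le C\rho$. With (\ref{tip}) and (\ref{bot}), this gives
$$
\int_{B_{4\rho}(q)}|\nabla^2Z_1|^2+\int_{\{t<1-A\}}|\nabla^2Z_1|^2\le C\rho .
$$
Let $\Sigma$ be the part of the slit between $\{t=-A\}$ and $S_\rho$. The only corners of the complement of $K_1$ are the four right angles at the ends of $\Sigma$. By Prop.~\ref{p:reg} a), $Z_1$ is of class $H^4$ up to the boundary on each side of $\Sigma$, and $|\nabla^2Z_1|\le C'$ near $\Sigma$. The same estimate and interior estimates, after rescaling, give
\begin{equation}\label{sup}
|\nabla^2Z_1|^2\le C/\rho\ \hbox{ in }B_{2\rho}(q),\qquad|\nabla^2Z_1|^2\le C\rho\ \hbox{ in }\{t<\tfrac12-A\}.
\end{equation}

\medskip
\textbf{Step 3. Small holes in place of the slit.} Divide $\Sigma$ into segments of equal small length $h$ by points $q_0,\dots,q_m$, including its ends. Let
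$$
K=\{t\le-A\}\cup S_\rho\cup\bigcup_{0<i<m}\overline B_{h^2}(q_i),\qquad Z=Z_K .
$$
We claim that
\begin{equation}\label{err}
\|Z-Z_1\|\le C'h^{3/2}.
\end{equation}

Let $v\in X_K$, and integrate $\Delta Z_1\,\Delta v$ by parts on both sides of $\Sigma$. Since $Z_1$ is even in $s$, the two traces of $\Delta Z_1$ coincide, and the terms containing $\partial_sv$ cancel. Thus
$$
\int\Delta(Z_1-Z)\,\Delta v=\int_\Sigma Qv\,dt ,
$$
where $Q\in L^2(\Sigma)$ is, up to sign, the jump of $\partial_s\Delta Z_1$. The continuous function $v$ vanishes at all the points $q_i$. An affine function that vanishes at two points of $\Sigma$ vanishes on $\Sigma$. Hence the Bramble--Hilbert lemma, on the squares with sides $[q_{i-1},q_i]$, gives $\|v\|_{L^2(\Sigma)}\le Ch^{3/2}\|v\|$.

Now cut off $Z_1$ in the disks $B_{2h^2}(q_i)$, $0<i<m$, to obtain $\widetilde Z\in X_K$. We have $|\nabla^2(\widetilde Z-Z_1)|\le C'$, because $Z_1$ and $\nabla Z_1$ vanish at $q_i$ and $\nabla^2Z_1$ is bounded. The disks have total area at most $C'h^3$, so $\|\widetilde Z-Z_1\|\le C'h^{3/2}$. The choice $v=Z-\widetilde Z$ gives $\|v\|^2\le C'h^{3/2}\|v\|$, which proves (\ref{err}).

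For small $h$, the boundary $\partial K$ is uniformly smooth at the scale $h^2$. For each component $\Gamma$ of $\partial K$, Prop.~\ref{p:reg} a) gives
$$
\int_\Gamma(\Delta Z)^2\,d\sigma\le Ch^{-2}\int_{\{\operatorname{dist}(\cdot,\Gamma)<h^2\}}|\nabla^2Z|^2 .
$$
By (\ref{err}), the difference $Z-Z_1$ contributes at most $C'h$ in total. Using (\ref{sup}), we find that the integral of $(\Delta Z)^2$ is at most
\begin{itemize}
\item $C+C'h$ on $\partial S_\rho$, whose length is at most $C\rho$;
\item $C\rho+C'h$ on $\{t=-A\}$, whose length is $1$;
\item $C'h$ on the union of the small circles, whose length is at most $C'h$.
\end{itemize}
For small $h$, the Cauchy--Schwarz inequality gives $\int_{\partial K}|\Delta Z|\,d\sigma\le C\rho^{1/2}$. We choose first $A$ large and then $h$ small.
\end{proof}

\begin{theorem}\label{t:sub}
Let $\Omega\in\mathcal{O}$ and $f\in L^2(D)$. There are sets $\Omega_n\in\mathcal{O}$, containing $\Omega$ and connected if $\Omega$ is connected, such that:
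\begin{itemize}
\item[i)] $\Omega_n\to\Omega$, $y_{\Omega_n}\to y_\Omega$ in $H^2_0(D)$, and the length measures of $\partial\Omega_n$ converge weakly to that of $\partial\Omega$;
\item[ii)] $\sup_nJ_2(\Omega_n)<\infty$ and $J_1(\Omega_n)\to0$.
\end{itemize}
Consequently, if $j(x,s)/s^2\to0$ as $|s|\to\infty$, uniformly on $\overline D$, then
\begin{equation}\label{coll}
J(\Omega_n)\longrightarrow\int_{\partial\Omega}j(x,0)\,d\sigma .
\end{equation}
In particular, $J_p(\Omega_n)\to0$ for all $0<p<2$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and take $K$ from Lemma \ref{l:cell}. Put $Z=Z_K$, $H=\Delta Z$ and $M=M_\Omega$. We perform the same construction near each component of $\partial\Omega$, and we write the formulas for one component, of length $\ell$. The constants may depend on $K$, $\Omega$ and $f$.

Let $\sigma$ be the arc length and $\tau$ the signed distance to $\partial\Omega$, positive in $\Omega$. In these coordinates,
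\begin{equation}\label{coord}
dx=(1+O(\tau))\,d\sigma\,d\tau,\qquad\Delta=\Delta_0+O(\tau)\,\partial_\sigma^2+\hbox{first order terms},
\end{equation}
with smooth coefficients and $\Delta_0=\partial_\sigma^2+\partial_\tau^2$. Let $\delta=\ell/k$, where $k$ is a large integer. We define $\Omega_\delta$ by adding to $\Omega$ the points with $-A\delta<\tau\le0$ and $(\sigma/\delta,\tau/\delta)\notin K$. Then $\Omega_\delta\in\mathcal{O}$, $\Omega_\delta\to\Omega$, and connectedness is preserved.

For $v\in H^2_0(\Omega_\delta)$ and $\tau\geq-A\delta$, integration in $\tau$ gives
\begin{equation}\label{tr}
\|\nabla^iv(\cdot,\tau)\|_{L^2(d\sigma)}\le C(\tau+A\delta)^{3/2-i}\|v\|,\quad i=0,1.
\end{equation}
Let $z_\delta=y_{\Omega_\delta}-y_\Omega$. By Green's formula in $\Omega$ and (\ref{tr}),
\begin{align}
\int\Delta z_\delta\,\Delta v\,dx&=\int_{\Omega_\delta\setminus\Omega}fv\,dx+\int_{\partial\Omega}\big(M\,\partial_\tau v+v\,\partial_\nn\Delta y_\Omega\big)d\sigma\nonumber\\
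&=\int_{\partial\Omega}M\,\partial_\tau v\,d\sigma+O(\delta^{3/2})\|v\|.\label{zd}
\end{align}
In particular, $\|z_\delta\|\le C\delta^{1/2}$.

Take $\mu\in\mathcal{C}^\infty(\partial\Omega)$ and a fixed cutoff $\chi(\tau)$, equal to $1$ near $0$ and supported where the coordinates are valid. Put
$$
a=\mu(\sigma)\chi(\tau),\qquad\widetilde z=\delta^2a\,Z(\sigma/\delta,\tau/\delta),\qquad H_\delta=H(\sigma/\delta,\tau/\delta).
$$
Then $\widetilde z\in H^2_0(\Omega_\delta)$. By (\ref{decay}) and (\ref{coord}), $|\Delta\widetilde z-aH_\delta|\le C_\mu\delta$. Moreover, by (\ref{tr}),
\begin{multline*}
\Big|\int aH_\delta\,\Delta v\,dx-\iint H_\delta\,\Delta_0(av)\,d\sigma\,d\tau\Big|\\
\le C_\mu\iint e^{-|\tau|/\delta}\big(|\tau||\nabla^2v|+|\nabla v|+|v|\big)d\sigma\,d\tau\le C_\mu\delta^{3/2}\|v\| .
\end{multline*}
We rescale $av$, sum its translates over the $k$ periods, and use the result as a test function in (\ref{cell}). This gives
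$$
\iint H_\delta\,\Delta_0(av)\,d\sigma\,d\tau=\int_{\partial\Omega}\mu\,\partial_\tau v\,d\sigma .
$$
Comparing with (\ref{zd}) and choosing $v=e:=z_\delta-\widetilde z$, we obtain
\begin{equation}\label{ee}
\|e\|\le C\delta^{1/2}\|M-\mu\|_{L^2(\partial\Omega)}+C_\mu\delta .
\end{equation}

In $\Omega_\delta\setminus\overline\Omega$ we have $\Delta^2e=f-\Delta^2\widetilde z$. There, $|\Delta^2\widetilde z|\le C_\mu/\delta$, since $\Delta^2Z=0$ outside $K$ for $t<0$. The boundary $\partial\Omega_\delta$ lies in $\{\tau\le-\delta\}$ and is uniformly smooth at the scale $\delta$. Prop.~\ref{p:reg} a) and (\ref{ee}) give
\begin{align*}
\int_{\partial\Omega_\delta}(\Delta e)^2\,d\sigma&\le C\delta^{-1}\|e\|^2+C\delta^3\|\Delta^2e\|^2_{L^2(\Omega_\delta\setminus\overline\Omega)}\\
&\le C\|M-\mu\|_{L^2(\partial\Omega)}^2+C_\mu\delta .
\end{align*}
We let $\delta\to0$ and then $\mu\to M$ uniformly. It follows that the norm of $M_{\Omega_\delta}-M(\sigma)H_\delta$ in $L^2(\partial\Omega_\delta)$ tends to zero. By Riemann sums,
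$$
\lim_{\delta\to0}J_i(\Omega_\delta)=J_i(\Omega)\int_{\partial K}|H|^i\,d\sigma,\quad i=1,2 .
$$
These limits are at most $\varepsilon J_1(\Omega)$ and $C_0J_2(\Omega)$, respectively. The boundary of $\Omega_\delta$ consists of the parallel curves $\tau=-A\delta$ and of holes whose total perimeter is at most $\varepsilon+o(1)$ times that of $\Omega$. A diagonal choice with $\varepsilon\to0$ proves i) and ii).

Finally, for every $\eta>0$ there is $C_\eta$ such that
$$
|j(x,s)-j(x,0)|\le\eta(1+s^2)+C_\eta|s|\quad\hbox{on }\overline D\times\R .
$$
Together with i) and ii), this gives (\ref{coll}).
\end{proof}

\section{Examples}

\textbf{Example 1. The exponents in Thm.~\ref{t:est} are optimal.}

Assume that $\overline B_R\subset D$, and let $\chi\in\mathcal{C}_c^\infty(B_R)$ equal $1$ near the origin. On the annulus $\{\rho<r<R\}$, consider
$$
y_\rho=\chi\,\Big(r\log\frac r\rho-\frac r2+\frac{\rho^2}{2r}\Big)\cos\theta .
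$$
For small $\rho$, this function is clamped and $\|\Delta^2y_\rho\|_{L^2}\le C|\log\rho|$. Its moment is $2\rho^{-1}\cos\theta$ on the inner circle and zero on the outer one. The $L^p$ norm of the moment is therefore $C\rho^{-(1-1/p)}$. Comparing the points $(\rho,0)$ and $(2\rho,0)$, we find $[\nabla y_\rho]_{\mathcal{C}^{0,\alpha}}\ge c\rho^{-\alpha}$. Thus, for $p\ge2$, the exponent $1-1/p$ cannot be increased.

Now let $p<2$ and $\alpha>0$. Suppose that
$$
[\nabla y_\Omega]_{\mathcal{C}^{0,\alpha}}\le C\big(J_p(\Omega)^{1/p}+\|f\|_{L^2}\big)
$$
for all $\Omega\in\mathcal{O}$ and all $f$. By Thm.~\ref{t:sub}, the term containing $J_p$ could be omitted. The functions $y_\rho$ show that this is false.

\medskip
\textbf{Example 2. The uniformly loaded plate.}

Let $f\equiv1$ and $E\ne\emptyset$. Then
\begin{equation}\label{pos}
\inf_{\mathcal{A}_E}J_p>0\quad\hbox{if and only if}\quad p\ge2 .
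\end{equation}
Indeed, (\ref{rel}) with $V=x$ gives
$$
\int_{\partial\Omega}M_\Omega^2\;x\cdot\nn\,d\sigma=6\int y_\Omega\,dx\ge6\int y_E\,dx>0 .
$$
We have used that $\int y_\Omega\,dx$ is the maximum of $\int(2v-(\Delta v)^2)\,dx$ over $H^2_0(\Omega)$, so it increases with $\Omega$. This gives the lower bound for $p=2$. The case $p>2$ follows by interpolation with (\ref{L1}).

For $p<2$, the infimum is zero by Thm.~\ref{t:sub}, and it is not attained. If $M_\Omega=0$, the maximum principle would give $\Delta y_\Omega<0$ in $\Omega$, whereas $\int_\Omega\Delta y_\Omega\,dx=0$.

\medskip
\textbf{Example 3. A gap in the penalization of the boundary conditions.}

We keep the data of Example 2 and take $p\ge2$. The penalized problem (3.7) of \cite{MT} minimizes
\begin{equation}\label{pen}
\int_{\partial\Omega}\Big[|\Delta y|^p+\frac1\epsilon\big(y^2+(\partial_\nn y)^2\big)\Big]d\sigma
\end{equation}
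over $\Omega$ and over a control that acts outside $\Omega$. Equivalently, $y$ is any function in $H^4(\Omega)$ with $\Delta^2y=1$, since such a function extends to $H^4(D)\cap H^2_0(D)$. We show that the infimum of (\ref{pen}), with $\Omega\in\mathcal{A}_E$, is zero for every $\epsilon>0$.

Fix $\Omega_0\in\mathcal{O}$ containing $\overline E$, and $Y\in\mathcal{C}_c^\infty(\Omega_0)$ equal to $|x|^4/64$ near $\overline E$. Let $k=1-\Delta^2Y$ in $\Omega_0$ and $k=0$ outside. This bounded function vanishes near $\overline E$. Let $\Gamma=|x|^2\log|x|/(8\pi)$ be the fundamental solution.

There is a finite linear combination $\nu$ of Dirac masses in $\Omega_0\setminus\overline E$ for which $\Gamma*(k-\nu)$ and its derivatives up to order two are as small as we wish on $\partial\Omega_0$. Indeed, the part of $k$ in a thin boundary strip contributes little, because $\nabla^2\Gamma$ is locally integrable. The remaining part is approximated by a Riemann sum.

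Put $y=Y+\Gamma*(k-\nu)$, and obtain $\Omega$ from $\Omega_0$ by removing closed disks of radius $\rho$ around the masses. Then $y\in H^4(\Omega)$ and $\Delta^2y=1$ in $\Omega$. On the small circles, $y$ and $\nabla y$ are bounded and $\Delta y=O(|\log\rho|)$. Their contribution to (\ref{pen}) tends to zero with $\rho$, which proves the claim.

In view of (\ref{pos}), the penalized values do not converge to the original value. This is consistent with Prop.~3.3 of \cite{MT}, which states only an inequality between them.

\end{document}
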